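\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Sums and intersections of unknown subspace states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subspace state $\ket{\X}$ of Kerenidis and Prakash encodes a subspace $\X$ by its Pl\"ucker coordinates. We determine how many copies of $\ket{\X}$ and $\ket{\Y}$ are needed to produce $\ket{\X+\Y}$ and $\ket{\X\cap\Y}$ when the subspaces are unknown. A single efficient operation produces both states exactly, and we prove that it is optimal instance by instance. For two $d$-dimensional subspaces with principal angles $\theta_i>0$, the threshold is $d+2\sum_i\cot^2\theta_i$ copies of each, whatever the ambient dimension. The best known antisymmetrization algorithm gives $O(d^2/\theta_{\min}^2)$.

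For any number of linearly independent subspaces, we find the exact law of the number of output copies in terms of corners of Haar random unitaries. For an arbitrary list of subspaces with projectors $\Pi_t$, one copy of each yields the state of the span once $\tr(\sum_t\Pi_t)^{+}$ drops below $1$, and the constant $1$ is best possible. Applications include Gram--Schmidt orthogonalization from copies, exact recovery from particle loss, and exact multiplication of unknown $n\times n$ matrices from $O(n)$ copies.
\end{abstract}

\section{Introduction}

What a quantum computer can do with a linear algebraic object depends on how the object is encoded. Most algorithms encode vectors as amplitudes. Kerenidis and Prakash \cite{KP} proposed to encode whole subspaces, using the Slater determinants of fermionic physics.

\begin{defn}
Let the columns of $X\in\C^{n\times d}$ be an orthonormal basis of $\X$. The subspace state of $\X$ is $\ket{\X}=\sum_{|S|=d}\det(X_S)\ket{S}$, where $X_S$ consists of the rows in $S$. Up to a phase, it depends only on $\X$.
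\end{defn}

Their Givens circuits rotate a subspace, and their Clifford loaders adjoin a vector to it. Fanuel and Bardenet \cite{FB} later analyzed products of loaders for non-orthogonal vectors. All these circuits are compiled from a classical description of the rotation or of the vectors. A subspace produced by an earlier quantum computation comes with no such description. We therefore ask whether the two basic operations on subspaces can be performed on the states themselves:
\begin{quote}
Given only copies of $\ket{\X}$ and $\ket{\Y}$, can one produce $\ket{\X+\Y}$ and $\ket{\X\cap\Y}$, and how many copies does it take?
\end{quote}

To our knowledge this question has not been studied, but three known methods apply to the sum. The first is to project onto the antisymmetric subspace, as is done for vectors in \cite{ELS}. For two orthogonal $d$-dimensional subspaces this succeeds with probability $1/\binom{2d}{d}$. The second is tomography, which is approximate and has a cost that grows with $n$.

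The third, and the closest earlier work, is the antisymmetrization algorithm of Bene Watts, Bostanci, Caro, Grier, Liu and Mahajan \cite{BBC}. Given $O(r/\lambda_{\min})$ copies of a rank-$r$ mixed state with smallest nonzero eigenvalue $\lambda_{\min}$, it prepares the subspace state of the support with probability $0.99$. A single particle taken from a random one of $\ket{\X},\ket{\Y}$ is in the state $(\Pi_\X+\Pi_\Y)/2d$, where $\Pi$ denotes the orthogonal projector. So $O(d^2/\theta_{\min}^2)$ copies suffice for the sum, where $\theta_{\min}$ is the smallest nonzero principal angle.

We apply an operation from purity amplification, which we call sorting (Algorithm \ref{alg}), to all the particles of the inputs. Its \emph{yield} $J$ is the random number of exact copies of the state of the span that it returns. Our first result is that sorting also computes the intersection, and that both operations have the same explicit threshold.

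\begin{theorem}[Sum and intersection]\label{thm:two}
Suppose that $\X\cap\Y$ has codimension $p\geq1$ in $\X$ and $q\geq1$ in $\Y$. Let $\kappa=\sum_i\cot^2\theta_i$, summed over the nonzero principal angles. From $a\geq 1$ copies of $\ket{\X}$ and $b\geq 1$ copies of $\ket{\Y}$, sorting produces $J$ copies of $\ket{\X+\Y}$ together with $J$ copies of $\ket{\X\cap\Y}$. Put
\[
L=a+b+p+q,\quad T=pq+\kappa L,\quad \Delta=\frac{ab-T}{ab+T},\quad
\epsilon=\frac{3}{\min(a,b,p,q)}+\frac{L\cot^2\theta_{\min}}{ab+T}\leq 4 .
\]
If $ab>T$ then $\Pr[J=0]\leq\epsilon/(\epsilon+\Delta^2)$. If $ab<T$ then $\Pr[J\geq1]\leq\epsilon/(\epsilon+\Delta^2)$.
\end{theorem}

\noindent For $p=q=d$ and $a=b$ we have $ab-T=(a+d)(a-d-2\kappa)$. If $d\to\infty$ and $\cot^2\theta_{\min}=o(d+\kappa)$, the success probability therefore jumps from $0$ to $1$ at $a=(1+o(1))(d+2\kappa)$.

Theorem \ref{thm:two} follows from our second result, an exact formula for the law of the yield.

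\begin{theorem}[Law of the yield]\label{thm:law}
Let the sum of $\X_1,\dots,\X_m$ be direct, and let $p_t=\dim\X_t$. Let $A=(A_1,\dots,A_m)$, where the columns of $A_t$ are an orthonormal basis of $\X_t$. Given $a_t$ copies of each $\ket{\X_t}$, we have $J\leq\min_t a_t$, and for $1\leq j\leq\min_t a_t$,
\[
\Pr[J\geq j]=\Pr[\,UU^*\preceq A^*A\,].
\]
Here $U$ is obtained by stacking independent matrices $U_t$, and $U_t$ is the $p_t\times j$ corner of a Haar random unitary of size $a_t+p_t$.
\end{theorem}

\noindent For example, two orthogonal subspaces are added with probability exactly $\Pr[\beta_1+\beta_2\leq1]$, for independent $\beta_1\sim\mathrm{Beta}(p,a)$ and $\beta_2\sim\mathrm{Beta}(q,b)$.

The third result needs neither linear independence nor repeated inputs.

\begin{theorem}[Arbitrary families]\label{thm:any}
Let $\X_1,\dots,\X_k$ be any subspaces, and regard $G=\sum_t\Pi_{\X_t}$ as an operator on their span. Let $g=\lambda_{\min}(G)$ and $\tau=\tr G^{-1}$. If $\tau<1$, then on the input $\ket{\X_1}\otimes\dots\otimes\ket{\X_k}$,
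\[
\Pr[J=0]\leq \exp\big(-g(1-\tau)^2/2\big).
\]
\end{theorem}

\noindent Thus the state of an $r$-dimensional space can be assembled from single copies of $(1+\delta)r^2/d$ subspaces of dimension $d$ that cover it evenly, meaning $G\propto I$. The constant $1$ in the condition $\tau<1$ cannot be increased. For linearly dependent families we do not determine the threshold in general, although Section \ref{sec:any} gives an exact integral for the success probability.

The fourth result shows that the law of $J$ limits every protocol, for every family.

\begin{theorem}[Optimality]\label{thm:opt}
Fix $k$ input states whose span $\Z$ has dimension $r<n$, and rotate them all by one Haar random $V\in U(n)$. Consider protocols that know everything except $V$ and try to output $\ket{V\Z}^{\otimes j}$.
\begin{enumerate}
\item A protocol whose output is exact whenever it reports success does so with probability at most $\Pr[J\geq j]$.
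\item Every protocol has average fidelity at most $\Pr[J\geq j]+j/(j+n-r)$.
\item A protocol that measures its input and then prepares its output has average fidelity at most $(k+1)/(k+1+n-r)$.
\end{enumerate}
For real subspaces and $V\in O(n)$, part 2 holds up to a term that vanishes as $n\to\infty$.
\end{theorem}

\noindent Fidelity here means squared overlap. Part 3 is a separation between coherent and measurement-based processing of the kind studied in \cite{LTHC}. Table \ref{tab} collects the resulting thresholds.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Task} & \textbf{From \cite{BBC}} & \textbf{Threshold}\\
\hline
Sum of two orthogonal $d$-dimensional subspaces & $O(d^2)$ & $d$\\
Sum of two independent $d$-dimensional subspaces & $O(d^2/\theta_{\min}^2)$ & $d+2\sum_i\cot^2\theta_i$\\
Span of the $r$ independent unit columns of $A$ & $O(r\norm{A^+}^2)$ & $\norm{A^+}_F^2$\\
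Undoing loss, constant survival probability $\eta$ & $O(d^2)$ & $d(1-\eta)/\eta$\\
\hline
\end{tabular}
\caption{Copies of each input. The middle column applies the bound $O(r/\lambda_{\min})$ to one particle per copy. $A^+$ is the pseudoinverse.}\label{tab}
\end{table}

The sorting operation itself is not new. It is unitary Schur sampling with the column-ordered tableau, as used in \cite{LFI,BJPM}. Our contribution is its analysis on products of different subspace states. For identical single-particle inputs, the measured Young diagram is distributed as the RSK shape of a random word \cite{OW}. We know of no such model for our inputs. We instead express $\Pr[J\geq j]$ through Cayley's operator $\det(\partial)$, which acts simply on the determinants that subspace states give rise to. Two special cases of Theorem \ref{thm:law} have precursors. For orthonormal vectors and $j=1$ it counts words with a complete increasing subsequence \cite{HK,CDH}. Its version for one lossy subspace resembles the dualities between discrete and continuous ensembles in \cite{BO}.

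Section \ref{sec:sort} describes sorting, and Section \ref{sec:law} proves Theorem \ref{thm:law}. Sections \ref{sec:two}, \ref{sec:any} and \ref{sec:opt} prove Theorems \ref{thm:two}, \ref{thm:any} and \ref{thm:opt}. Section \ref{sec:app} contains the applications.

\section{Sorting subspace states}\label{sec:sort}

\subsection{Particle encodings}

We identify $\ket{S}$, for $|S|=d$, with the normalized antisymmetrization of $\bigotimes_{i\in S}e_i$ in $(\C^n)^{\otimes d}$, and call the tensor factors particles. This change of encoding takes $\mathrm{poly}(n)$ gates \cite{Berry}. The state $\ket{\X}$ then spans the line $\Lambda^d\X$, and $\bra{\X}M^{\otimes d}\ket{\X}=\det(X^*MX)$ for every matrix $M$.

Throughout, $\Z$ is the span of the inputs and $r=\dim\Z$. In the analysis we identify $\Z$ with $\C^r$ by an orthonormal basis.

\begin{defn}
The generating function of a state $\rho$ on $\Z^{\otimes N}$ is the polynomial $\chi(M)=\tr(\rho M^{\otimes N})$ in $M\in\C^{r\times r}$. If $N$ is random, we average over it.
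\end{defn}

We also allow lossy inputs, in which each particle of $\ket{\X_t}$ is kept independently with probability $\eta_t>0$ and is otherwise traced out. This replaces $M$ by $\eta_tM+(1-\eta_t)I$. Writing $A_t=\sqrt{\eta_t}X_t$, a product of $k$ inputs has
\begin{equation}\label{eq:chi}
\chi(M)=\prod_{t=1}^k\det\big(I-A_t^*(I-M)A_t\big),\qquad G:=\sum_{t=1}^k A_tA_t^* .
\end{equation}
We prove Theorems \ref{thm:law}, \ref{thm:any} and \ref{thm:opt} in this generality.

\subsection{The algorithm}

Schur--Weyl duality gives $(\C^n)^{\otimes N}=\bigoplus_\lambda P_\lambda\otimes Q_\lambda$, where $P_\lambda$ and $Q_\lambda$ are irreducible representations of $S_N$ and $U(n)$. Young's orthogonal basis $(e_S)$ of $P_\lambda$ is indexed by the standard tableaux of shape $\lambda$. Let $S_\lambda$ be the tableau filled column by column.

\begin{algorithm}[H]
\caption{Sorting.}\label{alg}
\begin{algorithmic}[1]
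\REQUIRE Input states with $N$ particles in total.
\ENSURE A diagram $\lambda$ and one block of particles for each of its columns.
\STATE Measure $\lambda$, and measure $P_\lambda$ in the basis $(e_S)$.
\STATE Replace the observed vector $e_S$ by $e_{S_\lambda}$.
\STATE Cut the particles into consecutive blocks whose sizes are the column heights of $\lambda$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sort}
Every output block is antisymmetric, and every block of size $r$ is in the state $\ket{\Z}$. Hence the yield is $J=\lambda_r$. The algorithm can be implemented to error $\delta$ with $\mathrm{poly}(N,\log n,\log(1/\delta))$ gates.
\end{lemma}
\begin{proof}
If $i$ and $i+1$ lie in the same column of $S$, their transposition sends $e_S$ to $-e_S$. So each block is antisymmetric. The Kraus operators $\ket{e_{S_\lambda}}\bra{e_S}\otimes I$ are linear combinations of permutations, so they preserve $\Z^{\otimes N}$. A block of size $r$ therefore lies in the line $\Lambda^r\Z$.

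For the circuit we use generalized phase estimation \cite{Harrow}. Prepare a uniform superposition over $S_N$, permute the particles controlled on it, and apply the Fourier transform of $S_N$ \cite{Beals} to the control. By Schur orthogonality this maps $e_S\otimes w$ to $(\dim P_\lambda)^{-1/2}\sum_{S'}\ket{\lambda,S',S}\otimes e_{S'}\otimes w$. Measure $\lambda$ and $S$, overwrite $S$ by $S_\lambda$, and run the circuit backwards.
\end{proof}

\noindent The algorithm uses no information about the subspaces. If $r$ is known, then $\lambda$ certifies success. The gate error $\delta$ has no effect on the number of copies.

\section{The yield and Cayley's operator}\label{sec:law}

\subsection{An integral formula}

For a polynomial $f$ on square matrices, let $f(\partial)$ be the constant coefficient operator with $f(\partial)e^{\tr HM}=f(H)e^{\tr HM}$. Cayley's operator is $\Omega=\det(\partial)$. Testing on exponentials gives
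\begin{equation}\label{eq:cov}
\Omega\,[f(PMQ)]=\det P\,\det Q\;(\Omega f)(PMQ).
\end{equation}
Let $s_\lambda$ be the character of the irreducible polynomial representation $\lambda$ of $GL_r$. Put $\ell_i(\lambda)=\lambda_i+r-i$, and let $\lambda\pm j$ denote $\lambda$ with $j$ added to or subtracted from each of its $r$ rows. Thus $s_{\lambda+j}=\det^j\cdot s_\lambda$. We use three classical identities.

\begin{claim}\label{claim}
\begin{enumerate}
\item (Capelli, see \cite{HU}.) $\det(M)\,\Omega s_\lambda(M)=\big(\prod_i\ell_i(\lambda)\big)s_\lambda(M)$.
\item (Cayley, see \cite{CSS}.) For $p\times p$ matrices and any exponent $\alpha$,
\[
\Omega\det(M)^\alpha=\alpha(\alpha+1)\cdots(\alpha+p-1)\det(M)^{\alpha-1}.
\]
An $i\times i$ minor of $\partial$, applied to $\det(M)^\alpha$ at $M=I$, gives $\alpha(\alpha+1)\cdots(\alpha+i-1)$ if the minor is principal and $0$ otherwise.
\item (Matrix gamma integral, see \cite{FK}.) Over positive definite Hermitian matrices,
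\[
m(\nu):=\int e^{-\tr P}s_\nu(P)\,dP=c_r\,s_\nu(I)\prod_i\ell_i(\nu)!\,,
\]
where $c_r$ depends only on $r$.
\end{enumerate}
\end{claim}

Let $\mathbb{B}$ be the unit ball of $\C^{r\times j}$ in operator norm, with Lebesgue measure. The next lemma is a form of Hua's integral, and we include its short proof.

\begin{lemma}\label{lem:hua}
$\displaystyle \pi^{-rj}\int_{\mathbb B}s_\nu(I-WW^*)\,dW=s_\nu(I)\prod_i\frac{\ell_i(\nu)!}{(\ell_i(\nu)+j)!}$.
\end{lemma}
\begin{proof}
The ball is invariant under $U(r)$. By Schur's lemma there is a number $\beta$ such that $\int_{\mathbb B}s_\nu(R(I-WW^*))\,dW=\beta s_\nu(R)$ for all $R$. In
\[
\pi^{rj}m(\nu)=\int_{P\succ0}\int_{\C^{r\times j}}e^{-\tr(P+BB^*)}s_\nu(P)\,dB\,dP
\]
substitute $R=P+BB^*$ and $B=R^{1/2}W$. Then $P=R^{1/2}(I-WW^*)R^{1/2}$ and the Jacobian is $\det(R)^j$. The right side becomes $\beta\,m(\nu+j)$, and Claim \ref{claim}(3) gives the value of $\beta$.
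\end{proof}

\begin{proposition}\label{prop:omega}
For any input with generating function $\chi$ and any $j\geq1$,
\[
\Pr[J\geq j]=\pi^{-rj}\int_{\mathbb B}(\Omega^j\chi)(I-WW^*)\,dW .
\]
\end{proposition}
\begin{proof}
Call the right side $F(\chi)$. By \eqref{eq:cov}, it does not change if $\chi(M)$ is replaced by its average over unitary conjugations of $M$. By Schur--Weyl duality this average is $\sum_\lambda\Pr[\lambda]\,s_\lambda(M)/s_\lambda(I)$.

Since $\ell_r(\lambda)=\lambda_r$, Claim \ref{claim}(1) gives $\Omega^js_\lambda=0$ when $\lambda_r<j$. When $\lambda_r\geq j$ it gives
\[
\Omega^js_\lambda=\prod_i\frac{\ell_i(\lambda)!}{(\ell_i(\lambda)-j)!}\;s_{\lambda-j},
\]
and Lemma \ref{lem:hua} yields $F(s_\lambda)=s_{\lambda-j}(I)=s_\lambda(I)$. Hence $F(\chi)=\Pr[\lambda_r\geq j]$.
\end{proof}

\subsection{Independent subspaces}

\begin{proof}[Proof of Theorem \ref{thm:law}]
In coordinates on $\Z$, the matrix $A$ is square and invertible. By \eqref{eq:chi}, $\chi(M)=f(A^*MA)$, where $f(M')=\prod_t\det(I-A_t^*A_t+M'_{tt})^{a_t}$ depends only on the diagonal blocks of $M'$. On such functions $\Omega$ acts as the product of the Cayley operators of the blocks. By \eqref{eq:cov} and Claim \ref{claim}(2),
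\[
\Omega^j\chi(M)=|\det A|^{2j}\prod_t C_t\det\big(I-A_t^*(I-M)A_t\big)^{a_t-j},
\qquad C_t=\prod_{i=0}^{j-1}\prod_{l=0}^{p_t-1}(a_t-i+l).
\]
This vanishes if $j>a_t$ for some $t$. Otherwise insert it in Proposition \ref{prop:omega} and substitute $U=A^*W$, which has Jacobian $|\det A|^{2j}$. The condition $WW^*\preceq I$ becomes $UU^*\preceq A^*A$, so
\begin{equation}\label{eq:law}
\Pr[J\geq j]=\int_{UU^*\preceq A^*A}\ \prod_t\pi^{-p_tj}C_t\det(I-U_tU_t^*)^{a_t-j}\,dU .
\end{equation}
On this domain $\norm{U_t}\leq1$, because $\norm{A_t}\leq1$. The $p_t\times j$ corner of a Haar unitary of size $a_t+p_t$ has density proportional to $\det(I-U_tU_t^*)^{a_t-j}$ on $\norm{U_t}\leq1$ \cite{Collins}. To see that $\pi^{-p_tj}C_t$ is its normalizing constant, apply \eqref{eq:law} to $a_t$ lossless copies of $\ket{\X_t}$ alone, for which $J=a_t$ with certainty.
\end{proof}

\begin{corollary}\label{cor:rate}
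In the setting of Theorem \ref{thm:law}, let $g$ be the smallest eigenvalue of $G=\sum_ta_tA_tA_t^*$ on $\Z$. Then $\Pr[J<j]\leq81^{r+j}e^{-g/4}$ for all $j\geq1$.
\end{corollary}
\begin{proof}
Testing $G$ on a unit vector of $\Z$ orthogonal to all the subspaces except $\X_t$ shows that $g\leq a_t$. So the bound is trivial unless $j\leq\min_ta_t$. In that case we must bound $\Pr[\norm W>1]$ for $W=(A^*)^{-1}U$.

Fix unit vectors $x,y$ and split $v=A^{-1}x$ into blocks $v_t$. Then $x^*Wy=\sum_tw_t$, where the variables $w_t=v_t^*U_ty$ are independent and rotation invariant. As $U_ty$ consists of $p_t$ coordinates of a uniform unit vector in $\C^{a_t+p_t}$, we have $\E|w_t|^{2i}\leq i!\,(\norm{v_t}^2/a_t)^i$. Summing the exponential series gives $\E e^{\theta\,\mathrm{Re}\,w_t}\leq e^{\theta^2\norm{v_t}^2/4a_t}$. Since $\sum_t\norm{v_t}^2/a_t=x^*G^{-1}x\leq1/g$, it follows that $\Pr[\mathrm{Re}\,x^*Wy\geq1/2]\leq e^{-g/4}$.

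Finally, $\norm W\leq2\max\mathrm{Re}\,x^*Wy$, where $x$ and $y$ range over $1/4$-nets of the two spheres. There are such nets of sizes at most $81^r$ and $81^j$.
\end{proof}

\section{Sums and intersections}\label{sec:two}

Lemma \ref{lem:sort} finds the sum in the longest blocks. We now show that the shortest blocks hold the intersection. Let $\I=\X\cap\Y$, $e=\dim\I$ and $k=a+b$. Let $\X',\Y'$ be the orthogonal complements of $\I$ in $\X,\Y$. They are independent and have dimensions $p$ and $q$. We pad the output with empty blocks if it has fewer than $k$.

\begin{lemma}\label{lem:meet}
The yield $J$ has the same law for $(\X,\Y)$ as for $(\X',\Y')$. Exactly $J$ output blocks have size $e$, and each of them is in the state $\ket{\I}$.
\end{lemma}
\begin{proof}
The input lies in $(\Lambda\C^n)^{\otimes k}=\Lambda(\C^n\otimes\C^k)$. By skew Howe duality \cite{Howe}, the $U(n)$-isotypic component of type $\lambda$ in this space equals the $U(k)$-isotypic component of the transposed type. In particular $\lambda$ has at most $k$ columns.

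In the factorization $\Lambda(\I\otimes\C^k)\otimes\Lambda(\I^\perp\otimes\C^k)$, the input is the top form of $\I\otimes\C^k$ tensored with the input for $(\X',\Y')$. The top form transforms under $U(k)$ by $\det^e$. So $\lambda$ is distributed as the diagram $\mu$ for $(\X',\Y')$ with $e$ boxes added to each of its $k$ columns. This proves the first statement, with $J=\mu_{p+q}$.

The number of columns of $\lambda$ of height $e$ is $k-\mu_1$. The state $\ket{\X'}^{\otimes a}$ lies in the irreducible representation with rectangular diagram $(a^p)$, and $\ket{\Y'}^{\otimes b}$ lies in $(b^q)$. Every constituent $\mu$ of the product of these two rectangles satisfies $\mu_i+\mu_{p+q+1-i}=a+b$ for $i\leq\min(p,q)$ \cite{Okada}. Hence $k-\mu_1=J$.

For a unit vector $u\in\I$, the number of particles in the state $u$ equals $k$ on the input. This observable commutes with permutations, so it equals $k$ on the output. Each of the $k$ antisymmetric blocks contributes at most one, and hence exactly one. Letting $u$ range over an orthonormal basis of $\I$ shows that a block of size $e$ is $\ket{\I}$.
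\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
By Lemma \ref{lem:meet} it remains to prove the two bounds when $\I=0$. Put $N_1=a+p$, $N_2=b+q$ and $Q=(A^*A)^{-1}$. Theorem \ref{thm:law} with $j=1$ gives $\Pr[J\geq1]=\Pr[\Phi\leq1]$, where
\[
\Phi=u^*Q_{11}u+v^*Q_{22}v+2\,\mathrm{Re}\,u^*Q_{12}v .
\]
Here $u$ and $v$ are the first $p$ and $q$ coordinates of independent uniform unit vectors in $\C^{N_1}$ and $\C^{N_2}$.

In bases of principal vectors, $A^*A$ is the direct sum of an identity matrix and of blocks $\left(\begin{smallmatrix}1&\cos\theta_i\\ \cos\theta_i&1\end{smallmatrix}\right)$. With $\kappa_2=\sum_i\cot^4\theta_i$ this gives
\[
\tr Q_{11}=p+\kappa,\qquad \tr Q_{11}^2=p+2\kappa+\kappa_2,\qquad \norm{Q_{12}}_F^2=\kappa+\kappa_2,
\]
and likewise for $Q_{22}$ with $q$ in place of $p$. Therefore
\begin{equation}\label{eq:mean}
1-\E\Phi=1-\frac{p+\kappa}{N_1}-\frac{q+\kappa}{N_2}=\frac{ab-T}{N_1N_2}.
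\end{equation}

The first two terms of $\Phi$ are independent, and only the third is odd in $u$. So the three terms are uncorrelated. The third has variance $2(\kappa+\kappa_2)/(N_1N_2)$. The fourth moments of the sphere give
\[
\Var(u^*Q_{11}u)=\frac{N_1\tr Q_{11}^2-(\tr Q_{11})^2}{N_1^2(N_1+1)}
=\frac{ap+2a\kappa+N_1\kappa_2-\kappa^2}{N_1^2(N_1+1)}
\leq\frac{\min(a,p)+2\kappa+\kappa_2}{N_1^2}.
\]
Adding the three variances and using $L=N_1+N_2$,
\[
(N_1N_2)^2\Var\Phi\leq\min(a,p)N_2^2+\min(b,q)N_1^2+2\kappa L^2+\kappa_2L^2 .
\]

Put $S=ab+T$ and $w=\min(a,b,p,q)$. Since $\min(a,p)N_2\leq ab+pq\leq S$, the first term is at most $S^2/w$, and by symmetry so is the second. Since $L\leq2(ab+pq)/w$ and $4\kappa L(ab+pq)\leq S^2$, so is the third. The fourth is at most $\kappa L^2\cot^2\theta_{\min}\leq SL\cot^2\theta_{\min}$. Hence $\Var\Phi\leq\epsilon S^2/(N_1N_2)^2$.

Cantelli's inequality bounds the probability of a one-sided deviation of size $x$ by $\Var\Phi/(\Var\Phi+x^2)$. Together with \eqref{eq:mean}, this gives both bounds.
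\end{proof}

\section{Spans of arbitrary families}\label{sec:any}

For dependent subspaces, $\Omega\chi$ no longer factors. We show that for $j=1$ the integrand of Proposition \ref{prop:omega} still extends to a probability density on a set containing the unit ball. The failure probability is then the mass outside the ball, which we bound by comparison with a Gaussian of covariance $G^{-1}$.

Let $D$ be the set of Hermitian matrices $Y$ with $A_t^*YA_t\prec I$ for all $t$. For real $\alpha\geq1$ and $Y\in D$, define
\[
\varphi_\alpha(Y)=\prod_t\det(I-A_t^*YA_t)^\alpha,\qquad B_t=A_t(I-A_t^*YA_t)^{-1/2},
\]
and set $\varphi_\alpha=0$ outside $D$. On $D$ we have $\varphi_1(Y)=\chi(I-Y)$.

\begin{lemma}\label{lem:gamma}
Let $\xi_1,\dots,\xi_k$ be independent gamma variables of shape $\alpha$ and scale $1$. For $Y\in D$ and $\sigma\in\C$,
\[
\det(\sigma I-\partial)\,\varphi_\alpha(Y)=\varphi_\alpha(Y)\;\E\det\Big(\sigma I+\sum_t\xi_tB_tB_t^*\Big).
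\]
\end{lemma}
\begin{proof}
For small $H$ we have $\varphi_\alpha(Y+H)=\varphi_\alpha(Y)\prod_t\det(M_t)^\alpha$, where $M_t=I-B_t^*HB_t$. By the chain rule, $-\partial_H$ acts as $\sum_tB_t\,\partial_{M_t}B_t^*$. By Cauchy--Binet, $\det(\sigma I+\sum_tB_t\,\partial_{M_t}B_t^*)$ is a linear combination of products containing one minor, possibly empty, of each $\partial_{M_t}$. We have $\E\xi_t^i=\alpha(\alpha+1)\cdots(\alpha+i-1)$. So by Claim \ref{claim}(2), each such minor applied to $\det(M_t)^\alpha$ at $M_t=I$ equals the expectation of the same minor of $\xi_tI$. Independence completes the proof.
\end{proof}

Write $\gamma_t=A_tA_t^*$ and $K=\{z\in\C^r: z^*\gamma_tz<1\text{ for all }t\}$. This set contains the open unit ball, and it is bounded because $G\succ0$. We have $zz^*\in D$ exactly when $z\in K$, and at $Y=zz^*$,
\begin{equation}\label{eq:B}
B_tB_t^*=\gamma_t+\frac{\gamma_tzz^*\gamma_t}{1-z^*\gamma_tz}\succeq\gamma_t .
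\end{equation}
For $z\in K$ and exponential variables $\xi_t$ (the case $\alpha=1$), define
\[
h_\sigma(z)=\pi^{-r}\prod_t(1-z^*\gamma_tz)\;\E\det\Big(\sigma I+\sum_t\xi_tB_tB_t^*\Big).
\]
The next lemma uses the idea behind G\r{a}rding's fundamental solution for $\Omega$ \cite{Garding}.

\begin{lemma}\label{lem:mass}
For every $\sigma\in\C$ we have $\int_Ke^{-\sigma\norm z^2}h_\sigma(z)\,dz=1$.
\end{lemma}
\begin{proof}
First let $\sigma>0$. Let $\varphi$ be a compactly supported function on the Hermitian matrices with more than $r^2+r$ continuous derivatives. Write $\varphi(Y)=\int\hat\varphi(H)e^{-i\tr HY}dH$, and note that $(1+\norm H)^r\hat\varphi(H)$ is integrable. By Fubini and the Gaussian integral,
\[
\int_{\C^r}e^{-\sigma\norm z^2}[\det(\sigma I-\partial)\varphi](zz^*)\,dz
=\int\hat\varphi(H)\det(\sigma I+iH)\int_{\C^r}e^{-z^*(\sigma I+iH)z}\,dz\,dH=\pi^r\varphi(0).
\]
For all large real $\alpha$, we may take $\varphi$ to be $\varphi_\alpha$ times a smooth cutoff that equals $1$ near $\{zz^*:z\in\overline K\}$. The integrand on the left vanishes outside $\overline K$, so Lemma \ref{lem:gamma} gives
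\[
\int_Ke^{-\sigma\norm z^2}\prod_t(1-z^*\gamma_tz)^\alpha\;\E\det\Big(\sigma I+\sum_t\xi_tB_tB_t^*\Big)dz=\pi^r .
\]
A determinant is affine in the coefficient of any rank one summand. By \eqref{eq:B}, the integrand is therefore $e^{-\sigma\norm z^2}\prod_t(1-z^*\gamma_tz)^{\alpha-1}$ times a polynomial in $z,\bar z,\sigma,\alpha$. As $K$ is bounded, the integral is entire in $\sigma$ and analytic for $\mathrm{Re}\,\alpha>1$. So it equals $\pi^r$ throughout this region. Let $\alpha\downarrow1$ and use dominated convergence.
\end{proof}

\begin{lemma}\label{lem:comp}
For $z\in K$ and $0\leq x<g$, we have $h_{-x}(z)\geq\det(I-xG^{-1})\,h_0(z)$.
\end{lemma}
\begin{proof}
Let $B=(B_1,\dots,B_k)$ and $\tilde G=BB^*$, so that $\tilde G\succeq G$ by \eqref{eq:B}. For a set $S$ of columns of $B$, let $B_S$ be the corresponding submatrix and let $n_t(S)$ count its columns in block $t$. Write $\xi_t=1+(\xi_t-1)$ and expand in principal minors:
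\[
\E\det\Big(\sum_t\xi_tB_tB_t^*-xI\Big)
=\det(\tilde G-xI)\sum_S\det\big(B_S^*(\tilde G-xI)^{-1}B_S\big)\prod_t\E(\xi_t-1)^{n_t(S)} .
\]
The moment $\E(\xi_t-1)^i=\sum_l\binom il(-1)^{i-l}\,l!$ is the number of derangements of $i$ points, so it is nonnegative. Also $(\tilde G-xI)^{-1}\succeq\tilde G^{-1}$. Hence the sum over $S$ is at least its value at $x=0$. Finally,
\[
\det(\tilde G-xI)/\det\tilde G=\det(I-x\tilde G^{-1})\geq\det(I-xG^{-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
The function $h_0$ is nonnegative, so by Lemma \ref{lem:mass} it is a probability density on $K$. Let $z$ have this density. Proposition \ref{prop:omega} and Lemma \ref{lem:gamma} give
\[
\Pr[J\geq1]=\int_{\norm z<1}h_0(z)\,dz .
\]
Lemma \ref{lem:mass} at $\sigma=-x$ and Lemma \ref{lem:comp} give $\E e^{x\norm z^2}\leq1/\det(I-xG^{-1})$ for $0\leq x<g$. For each eigenvalue $g_i\geq g$ of $G$, concavity gives $\ln(1-x/g_i)\geq(g/g_i)\ln(1-x/g)$. So $\det(I-xG^{-1})\geq(1-x/g)^{g\tau}$. Markov's inequality with $x=g(1-\tau)$ now yields
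\[
\Pr[J=0]\leq e^{-g(1-\tau+\tau\ln\tau)}\leq e^{-g(1-\tau)^2/2}.\qedhere
\]
\end{proof}

\section{Optimality of sorting}\label{sec:opt}

We show that producing more than $\lambda_r$ copies of the span would amount to cloning an unknown vector.

\begin{proof}[Proof of Theorem \ref{thm:opt}]
If the inputs are lossy, condition on which particles survive. Multiplying $V$ on the right by a Haar random element of $U(\Z)$ changes neither its law nor the target. So we may average the unrotated input over $U(\Z)$. By Schur's lemma the result is a mixture over $\lambda$, with weights $\Pr[\lambda]$, of states that are maximally mixed on the $U(\Z)$ factor. It is thus the $U(\Z)$-average of a mixture of highest weight vectors $\psi$, in which weight $\lambda$ has probability $\Pr[\lambda]$. Absorbing the average into $V$ again, we may take the input to be $V^{\otimes N}\psi$.

Let $z_1,\dots,z_r$ be the basis of $\Z$ that defines the weights. Condition on $\psi$ and on $Vz_1,\dots,Vz_{r-1}$. Then $y=Vz_r$ is a uniform unit vector in a fixed space of dimension $n'=n-r+1\geq2$. The vector $\psi$ has exactly $i=\lambda_r$ particles in the state $z_r$. So the input is the image of $y^{\otimes i}$ under a fixed isometry, and likewise the target is the image of $y^{\otimes j}$. For parts 1 and 2 it suffices to treat the case $i<j$.

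For part 1, a Kraus operator of the successful branch maps $y^{\otimes i}$ to $c(y)y^{\otimes j}$. Two of its coordinates, $f_1=cy_1^j$ and $f_2=cy_2^j$, are homogeneous polynomials of degree $i$ with $y_2^jf_1=y_1^jf_2$. Hence $y_1^j$ divides $f_1$, which forces $f_1=0$. So $c=0$ almost everywhere.

For part 2 we use Werner's argument \cite{Werner}. Let $R_i$ be the projector onto the symmetric subspace of $(\C^{n'})^{\otimes i}$, of rank $d_i=\binom{n'+i-1}{i}$. For any channel $\mathcal E$,
\[
\E_y\tr\big[\mathcal E((yy^*)^{\otimes i})\,(yy^*)^{\otimes j}\big]
\leq\frac{\tr[\mathcal E(R_i)R_j]}{d_j}\leq\frac{d_i}{d_j}\leq\frac{d_{j-1}}{d_j}=\frac{j}{j+n-r}.
\]

For part 3 we may take $j=1$. A measurement $(M_o)$ followed by preparations $\rho_o$ has average fidelity $\sum_o\tr[(M_o\otimes\rho_o)R_{i+1}]/d_{i+1}$. Since $R_{i+1}\preceq R_i\otimes I$, this is at most $d_i/d_{i+1}=(i+1)/(i+n')$. Now use $i\leq N/r\leq k$.

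For the real case, regard $V$ as an isometry from $\Z$ to $\C^n$. The average fidelity is $\tr[\mathrm{SWAP}\,(\mathcal E\otimes\mathrm{id})(\omega)]$, where $\omega$ is the average over $V$ of the input tensored with the target. This is a state of a fixed number $l$ of particles. It suffices to show that its real and complex versions approach each other in trace norm as $n\to\infty$.

Replace $V$ by an $n\times r$ real or complex Gaussian matrix $\Gamma$ with entries of variance $1/n$. This changes $\omega$ by $o(1)$, because $\Gamma=V(\Gamma^*\Gamma)^{1/2}$ with $V$ Haar random and $\Gamma^*\Gamma\to I$ in all moments. By Wick's formula, the real average equals the complex one plus a bounded number of extra terms. Each extra term has $c\geq1$ pairings among the kets and $c$ among the bras, so its trace norm is $O(n^{-l}n^{c}n^{l-2c})=O(1/n)$.
\end{proof}

\noindent The same bounds apply to intersections. The Hodge star $\ket S\mapsto\pm\ket{[n]\setminus S}$ is a fixed unitary that maps $\ket{\X}$ to the state of $\overline{\X}^{\perp}$. It exchanges sums with intersections, and it replaces each column height $c$ of $\lambda$ by $n-c$. By Lemma \ref{lem:meet}, parts 1 and 2 therefore hold for the target $\ket{\X\cap\Y}$, with $\dim(\X\cap\Y)\geq1$ in place of $n-r$.

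\section{Linear algebra on unknown data}\label{sec:app}

\subsection{Clifford loaders from copies}

Let a unit vector $x$ make an angle $\theta>0$ with a $d$-dimensional subspace $\Y$. The Clifford loader of \cite{KP}, followed by a measurement of the Hamming weight, adjoins $x$ to $\Y$ with probability $\sin^2\theta$. About $d$ copies of $\ket x$ can replace its classical description.

\begin{corollary}
From one copy of $\ket{\Y}$ and $b$ copies of $\ket x$, sorting produces $\ket{\Y+\C x}$ with probability exactly $\frac{b}{b+d}\sin^2\theta$.
\end{corollary}
\begin{proof}
Here $|\det A|^2=\sin^2\theta$, $C_1=d!$ and $C_2=b$. By \eqref{eq:law}, the probability is
\[
\frac{d!\,b\sin^2\theta}{\pi^{d+1}}\int_{\norm z\leq1}(1-|x^*z|^2)^{b-1}dz=b\sin^2\theta\int_0^1(1-y)^{b+d-1}dy.\qedhere
\]
\end{proof}

\subsection{Gram--Schmidt from copies}

Determinant sampling for a matrix $A$ amounts to measuring the state of its column space \cite{KP}. The cost of building that state from copies of the columns is a condition number.

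\begin{corollary}\label{cor:gs}
Let $A$ have $r$ independent unit columns, and take $a$ copies of each. Put $a_0=\norm{A^+}_F^2$ and $\varrho=\norm{A^+}_F^2/\norm{A^+}^2\geq1$. Then $\big(1+\varrho\,(1-\frac{a+1}{a_0})^2\big)^{-1}$ bounds $\Pr[J=0]$ if $a+1>a_0$, and bounds $\Pr[J\geq1]$ if $a+1<a_0$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:law}, $\Pr[J\geq1]=\Pr[u^*Qu\leq1]$ with $Q=(A^*A)^{-1}$. The $u_t$ are independent and rotation invariant, with $\E|u_t|^2=1/(a+1)$ and $\Var|u_t|^2\leq1/(a+1)^2$. So $u^*Qu$ has mean $a_0/(a+1)$ and variance at most $\norm Q_F^2/(a+1)^2\leq a_0^2/(\varrho(a+1)^2)$. Apply Cantelli's inequality.
\end{proof}

\noindent Thus success probability $2/3$ takes $\Theta(\norm{A^+}_F^2)$ copies, and the threshold is sharp as $\varrho\to\infty$. For orthonormal columns, $a_0=\varrho=r$ and $\tau=r/a$. The success probability then tends to $0$ as $r\to\infty$ for every fixed $\tau>1$, so the constant in Theorem \ref{thm:any} is best possible.

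\subsection{Undoing particle loss}

\begin{corollary}
Take $k$ copies of an unknown $d$-dimensional subspace state, in which each particle survives independently with probability $\eta$. Sorting recovers an exact lossless copy with probability $\Pr[\mathrm{Beta}(d,k)\leq\eta]$.
\end{corollary}
\begin{proof}
Apply the lossy form of Theorem \ref{thm:law} with $m=j=1$ and $A^*A=\eta I$. The squared norm of $d$ coordinates of a uniform unit vector in $\C^{k+d}$ has law $\mathrm{Beta}(d,k)$.
\end{proof}

\noindent For fixed $\eta<1$ and $d\to\infty$, this gives a sharp threshold at $k=d(1-\eta)/\eta$. Waiting for an undamaged copy takes $\eta^{-d}$ trials on average.

\subsection{Matrix multiplication}

A matrix $A$ can be encoded by the subspace state $\ket{\mathrm{gr}\,A}$ of its graph $\{(x,Ax)\}$. One sum and one intersection compose two graphs.

\begin{corollary}
Let $A$ and $B$ be unknown matrices of norm at most $1$, with all dimensions at most $n$, such that $BA$ is defined. From $O(n+j+\log(1/\delta))$ copies of $\ket{\mathrm{gr}\,A}$ and $\ket{\mathrm{gr}\,B}$, one obtains $j$ exact copies of $\ket{\mathrm{gr}\,BA}$ with probability at least $1-\delta$.
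\end{corollary}
\begin{proof}
Padding and a sign change turn the inputs into the states of $\X=\{(x,Ax,0)\}$ and $\Y=\{(0,-y,By)\}$. Since $\norm A\leq1$, all their principal angles are at least $\pi/4$. Sort to obtain copies of the state of $\mathcal S=\X+\Y=\{(x,Ax-y,By)\}$.

Now sort these together with equally many copies of the state of the known subspace $\mathcal M=\{(x,0,w)\}$. The intersection is $\{(x,0,BAx)\}$. The smallest nonzero angle between $\mathcal S$ and $\mathcal M$ equals that between $\mathcal S^\perp=\{(-A^*B^*w,B^*w,w)\}$ and $\mathcal M^\perp=\{(0,v,0)\}$. It is at least $\pi/4$, since $\norm B\leq1$.

In each round, after removing the intersection by Lemma \ref{lem:meet}, we have $r\leq2n$. With $a$ copies of each input we also have $g\geq(1-1/\sqrt2)a$. Two applications of Corollary \ref{cor:rate} complete the proof.
\end{proof}

\noindent Inversion only exchanges the two blocks of coordinates. Addition reduces to multiplication, because $(A+B)/2$ is the product of $A\oplus B$ with two known matrices of norm $1$, and $\ket{\mathrm{gr}(A\oplus B)}$ is $\ket{\mathrm{gr}\,A}\otimes\ket{\mathrm{gr}\,B}$ up to a fixed reordering of coordinates. Subspace states therefore support exact arithmetic on unknown matrices, with a number of copies linear in the dimension.

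\begin{thebibliography}{99}
\small
\bibitem{Beals} R. Beals. Quantum computation of Fourier transforms over symmetric groups. STOC, 1997.
\bibitem{BBC} A. Bene Watts, J. Bostanci, M. C. Caro, D. Grier, S. Liu and G. Mahajan. Anti-symmetrization is cheap and useful. arXiv:2610.06737, 2026.
\bibitem{Berry} D. W. Berry et al. Improved techniques for preparing eigenstates of fermionic Hamiltonians. \emph{npj Quantum Information} 4, 2018.
\bibitem{BO} A. Borodin and G. Olshanski. The ASEP and determinantal point processes. arXiv:1608.01564, 2016.
\bibitem{BJPM} S. Brahmachari, D. Jakab, H. D. Pfister and I. Marvian. Unitary Schur sampling of qudits via random SWAP tests: hunt for antisymmetry. arXiv:2610.02103, 2026.
\bibitem{CSS} S. Caracciolo, A. D. Sokal and A. Sportiello. Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. \emph{Adv. Appl. Math.} 50, 2013.
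\bibitem{CDH} A. Clifton, B. Deb, Y. Huang, S. Spiro and S. Yoo. Continuously increasing subsequences of random multiset permutations. arXiv:2110.10315, 2021.
\bibitem{Collins} B. Collins. Product of random projections, Jacobi ensembles and universality problems arising from free probability. \emph{Probab. Theory Related Fields} 133, 2005.
\bibitem{ELS} A. Epperly, G. Lee and S. Surti. Learning non-Abelian symmetries: from non-Pauli stabilizers to many-body dynamics. arXiv:2612.00431, 2026.
\bibitem{FB} M. Fanuel and R. Bardenet. Bypassing orthogonalization in the quantum DPP sampler. arXiv:2503.05906, 2025.
\bibitem{FK} J. Faraut and A. Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.
\bibitem{Garding} L. G\r{a}rding. The solution of Cauchy's problem for two totally hyperbolic linear differential equations by means of Riesz integrals. \emph{Ann. of Math.} 48, 1947.
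\bibitem{Harrow} A. W. Harrow. Applications of coherent classical communication and the Schur transform to quantum information theory. PhD thesis, MIT, 2005.
\bibitem{HK} J. D. Horton and A. Kurn. Counting sequences with complete increasing subsequences. \emph{Congr. Numer.} 33, 1981.
\bibitem{Howe} R. Howe. Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond. \emph{The Schur Lectures}, 1995.
\bibitem{HU} R. Howe and T. Umeda. The Capelli identity, the double commutant theorem, and multiplicity-free actions. \emph{Math. Ann.} 290, 1991.
\bibitem{KP} I. Kerenidis and A. Prakash. Quantum machine learning with subspace states. arXiv:2202.00054, 2022.
\bibitem{LFI} Z. Li, H. Fu, T. Isogawa et al. Optimal quantum purity amplification. arXiv:2409.18167, 2024.
\bibitem{LTHC} Z. Li, E. Theil, A. W. Harrow and I. Chuang. An exponential sample-complexity advantage for coherent quantum inference. arXiv:2605.21457, 2026.
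\bibitem{OW} R. O'Donnell and J. Wright. Quantum spectrum testing. arXiv:1501.05028, 2015.
\bibitem{Okada} S. Okada. Applications of minor summation formulas to rectangular-shaped representations of classical groups. \emph{J. Algebra} 205, 1998.
\bibitem{Werner} R. F. Werner. Optimal cloning of pure states. \emph{Phys. Rev. A} 58, 1998.
\end{thebibliography}

\end{document}
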